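# Tight lower bounds for penalty continuation in projection onto nonnegative orthogonal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm EP4Orth+ of Jiang, Meng, Wen and Chen handles the constraints $X^\top X=I_k$, $X\ge0$ by locally solving penalty problems with a growing parameter. Its theory gives stationarity, while its projection experiments usually give the global solution. We show that, in two precise senses, it does no better than one row-wise rounding of the data $C\ge0$. We treat the smooth penalty with uniform weights and a bounded growth factor, with the rounded data as safeguard. Subproblems are solved by gradient projection with stepsizes below the inverse Lipschitz constant, possibly with short descent steps that leave saddle points.

First, on an open set of data, every run misses the maximum of $\langle C,X\rangle$ by a factor of order $\sqrt k$, from any start and however slowly the parameter grows. Rounding loses at most $\sqrt k$ whenever it leaves no column empty. Second, we take the random test family of Jiang et al. with fixed cluster size at least three, $k\to\infty$, a small initial parameter and second-order stationary iterates. Recovery then has a sharp threshold at noise level $1/\sqrt7$, which is also the threshold of rounding. A convex model with data-dependent weights succeeds at every noise level below $1$.

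## 1. Introduction

For $C\in\mathbb R_+^{n\times k}$ with $n\ge k$, we study the problem
$$\mathrm{OPT}(C):=\max\ \langle C,X\rangle\quad\text{s.t.}\quad X\in\mathcal S_+^{n,k}:=\{X\ge0:X^\top X=I_k\}.\tag{1.1}$$
Its solutions are the projections of $C$ onto $\mathcal S^{n,k}_+$. A feasible matrix has at most one positive entry per row, so (1.1) assigns rows to columns.

Let $\mathcal{OB}^{n,k}_+$ be the set of nonnegative matrices with unit columns. The algorithm EP4Orth+ of Jiang, Meng, Wen and Chen [5] solves
$$\min_{X\in\mathcal{OB}_+^{n,k}}P_\sigma(X):=-\langle C,X\rangle+\sigma\phi(X),\qquad\phi(X):=\sum_{j<l}\mathbf x_j^\top\mathbf x_l=\tfrac12\big(\|X\mathbf e\|^2-k\big),\tag{1.2}$$
locally, for increasing $\sigma$ and with warm starts. Up to a rescaling of $\sigma$, this is the penalty used in all the experiments of [5], with weight matrix $V=\mathbf e/\sqrt k$.

The convergence theorems of [5] establish stationarity. This says little about (1.1), because for $C>0$ every partition of the rows into $k$ nonempty parts carries a local solution. We ask how far these theorems can be strengthened towards global optimality.

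### 1.1. Rounding and the test family

The rounding procedure of [5] keeps the first largest entry of each row of $C$ and normalizes the columns. We call $C$ *roundable* if no column becomes zero, and denote the result by $C^{\mathsf R}$. Otherwise the procedure sets $C^{\mathsf R}=I_{n,k}$.

The test matrices in [5, Section 6.1] are
$$C=X^*L,\qquad L_{jj}=d_j,\qquad L_{lj}=\xi\sqrt{d_ld_j}\,U_{lj}\quad(l\ne j).\tag{1.3}$$
Here $X^*\in\mathcal S_+^{n,k}$, and the positive entries in each column of $X^*$ differ by a factor of at most two. The $d_j$ are uniform on $[1/2,7/2]$, the $U_{lj}$ are uniform on $[0,1]$, and all are independent. For $\xi<1$, the unique projection is $X^*$ [5, Proposition A.1]. At $\xi=0.9$ the experiments of [5], which have $k\le400$, recover it in every trial.

### 1.2. Related works

Error bounds and exact penalties for $\mathcal S_+^{n,k}$ were developed further by Qian, Pan and Xiao [7] and by Chen, He and Zhang [3]. Wang, Liu and Chen [8] gave a feasible method that reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. Penalty continuation is also used for orthogonal nonnegative matrix factorization [9, 11]. These results concern stationarity or the minimizers of a penalty problem. We know of no earlier approximation ratio or recovery threshold for the limit of EP4Orth+.

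The closest negative results concern other methods or models. Zhang [10] found spurious local minimizers in nonnegative low-rank recovery. Awasthi et al. [1] showed that Lloyd's method can fail on planted instances that convex relaxations solve. Chen et al. [4] proved lower bounds for simulated annealing. In (1.1) poor local solutions are easy to exhibit, and the difficulty is to prove that the continuation must end at one.

Much better ratios than ours are achievable by other means. If columns may stay empty, (1.1) is a submodular welfare problem, and a greedy rule obtains half of the optimum [6]. We borrow the language of prices from auction algorithms [2].

### 1.3. Our contribution

We analyze the gradient projection implementation of [5, Section 6.1], optionally with short descent steps near stationary points. We treat it both with and without the safeguard of [5], which here resets a poor iterate to $C^{\mathsf R}$. The parameter $\sigma$ grows by a factor of at most $\gamma$ per outer iteration.

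*The worst-case ratio.* For fixed $\gamma$ and either variant, we construct an open set of roundable matrices on which all runs have feasible limit points of value $O(\mathrm{OPT}(C)/\sqrt k)$ (Theorem 4.1). This includes runs that solve every subproblem to local optimality. On roundable data the safeguard alone guarantees $\mathrm{OPT}(C)/\sqrt k$. The worst-case ratio of the safeguarded algorithm on such data is therefore $\Theta(\sqrt k)$. The ratio refers to $\langle C,X\rangle$, not to $\|X-C\|_{\mathsf F}$.

*The recovery threshold.* Consider (1.3) with $r\ge3$ rows per column, $r$ fixed and $k\to\infty$. Suppose that the initial parameter and the tolerance are small, and that the iterates are second-order stationary as in [5, Theorem 4.5]. For $\xi>1/\sqrt7\approx0.378$, the algorithm misplaces asymptotically at least a fraction
$$\Big(1-\frac2r\Big)\frac{7\xi^2-1}{6}$$
of the rows (Theorem 5.1). At $\xi=0.9$ and for large $r$, this is about $78\%$. With the safeguard and a constant growth factor above $2$, first-order stationarity already forces the same loss. For $\xi<1/\sqrt7$ the algorithm recovers $X^*$, and it does so without the safeguard if $\gamma\le3/2$.

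This threshold belongs to the method. With a weight $V$ computed from $C$, a convex version of the penalty model recovers $X^*$ for every $\xi<1$ (Proposition A.1).

### 1.4. Organization

Section 2 specifies the algorithm. Section 3 gives conditions under which an entry that has vanished cannot return. Sections 4 and 5 prove the two main theorems, and Section 6 concludes. The convex model is in Appendix A.

### 1.5. Notations

We write $[k]=\{1,\dots,k\}$, $\mathbf x_j$ for the $j$-th column of $X$, $\mathbf e$ for the all-one vector, and $(\cdot)_+$ for the positive part. Vector norms are Euclidean. Statements of [5] are numbered as in its arXiv version.

## 2. The penalty algorithm

### 2.1. Optimality conditions

For $X\in\mathcal{OB}^{n,k}_+$ and $\sigma>0$, put
$$W=\sigma X,\qquad\mathbf p=W\mathbf e,\qquad\mu_j=\mathbf x_j^\top(\mathbf c_j-\mathbf p),\qquad\lambda_j=\mu_j+\sigma .$$
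We call $p_i$ the *price* of row $i$. The Riemannian gradient $Z$ of $P_\sigma$ has entries
$$Z_{ij}=p_i-C_{ij}+\mu_jX_{ij}=(p_i-W_{ij})-C_{ij}+\lambda_jX_{ij}.\tag{2.1}$$
We have $\sqrt k\le\|X\mathbf e\|\le k$. Since $\mathbf p\ge\sigma\mathbf x_j$, we also have
$$-\sigma\|X\mathbf e\|\le\mu_j<\lambda_j\le\mathbf x_j^\top\mathbf c_j\le\|\mathbf c_j\|,\qquad\sum_j\lambda_j=\langle C,X\rangle-2\sigma\phi(X).\tag{2.2}$$
Let $Y=X+\Delta\in\mathcal{OB}_+^{n,k}$. The identities $\langle Z,X\rangle=0$ and $2\mathbf x_j^\top\Delta_{:,j}=-\|\Delta_{:,j}\|^2$ give
$$P_\sigma(Y)-P_\sigma(X)=\langle Z,Y\rangle+\tfrac12Q(\Delta),\qquad Q(\Delta):=\sigma\|\Delta\mathbf e\|^2+\sum_j\mu_j\|\Delta_{:,j}\|^2.\tag{2.3}$$

For $\rho\ge0$, we call $X$ *$\rho$-stationary* if $|\min(W_{ij},Z_{ij})|\le\rho$ for all $i,j$. It is *stationary* if this holds with $\rho=0$.

A stationary point is *second-order stationary* if $Q(\Delta)\ge0$ whenever $\operatorname{supp}\Delta\subseteq\operatorname{supp}X$ and $\mathbf x_j^\top\Delta_{:,j}=0$ for all $j$. This is the condition WSOC of [5]. Taking $\Delta$ with one nonzero column shows that, at such a point,
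$$\lambda_j<0\quad\Longrightarrow\quad\mathbf x_j\text{ is a coordinate vector}.\tag{2.4}$$

Many columns with large entries force a high price. Let $X$ be $\rho$-stationary, and suppose that $N$ columns $j$ satisfy $C_{ij}\ge z$ and $\|\mathbf c_j\|\le G$. Summing $Z_{ij}\ge-\rho$ over these columns gives
$$N(z-\rho-p_i)\le Gp_i/\sigma.\tag{2.5}$$

### 2.2. Runs of the algorithm

Fix $\gamma>1$ and $\rho\ge0$. For a given $\sigma$ we allow two kinds of inner steps.

- **(G)** Move to the projection of $X+\frac\alpha\sigma(C-\mathbf p\mathbf e^\top)$ onto $\mathcal{OB}_+^{n,k}$, for any $\alpha\in(0,1/k)$.
- **(E)** If $X$ is $\rho$-stationary, move to any $Y\in\mathcal{OB}_+^{n,k}$ with $P_\sigma(Y)\le P_\sigma(X)$ and $\sigma\max_{i,j}|Y_{ij}-X_{ij}|\le\rho$.

Step (G) is the iteration of [5, Section 6.1], with the same range of stepsizes. As $\nabla P_\sigma$ is $k\sigma$-Lipschitz, it strictly decreases $P_\sigma$ unless $X$ is stationary, in which case it leaves $X$ unchanged. Explicitly,
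$$W_{ij}^+=\frac{\big(W_{ij}+\alpha(C_{ij}-p_i)\big)_+}{\nu_j},\qquad0<1+\frac{\alpha\mu_j}\sigma\le\nu_j\le1-\alpha+\frac{\alpha\|\mathbf c_j\|}\sigma,\tag{2.6}$$
where $\nu_j=\|(\mathbf x_j+\frac\alpha\sigma(\mathbf c_j-\mathbf p))_+\|$. The lower bound follows by taking the inner product with $\mathbf x_j$, and the upper bound from $\mathbf p\ge\sigma\mathbf x_j$. Step (E) is optional and allows escape from saddle points.

**Definition 2.1.** Let $0<\sigma_t\le\sigma_{t+1}\le\gamma\sigma_t$ and $\sigma_t\to\infty$, and let $X^{-1}\in\mathcal{OB}^{n,k}_+$ be arbitrary. A *run* is a sequence $(X^t)_{t\ge0}$ obtained as follows, with $\sigma=\sigma_t$ at time $t$.

1. Set $X^{t,0}=X^{t-1}$. In a *run with reset*, replace $X^{t,0}$ by $C^{\mathsf R}$ if $P_\sigma(X^{t-1})>P_\sigma(C^{\mathsf R})$.
2. Let $X^t$ be any $\rho$-stationary point in the closure of the set reachable from $X^{t,0}$ by finitely many inner steps.

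The run is *second-order* if every $X^t$ is second-order stationary.

This covers the tolerances of [5, Theorem 4.1]. There $\|\min(X^t,Z)\|_{\mathsf F}\le\varepsilon_t$ with $\sigma_t\varepsilon_t$ decreasing, so $\rho=\max(1,\sigma_0)\varepsilon_0$ works. A run that stops at a feasible stationary point, as in [5, Theorem 4.5], can be continued as a constant sequence.

Second-order runs exist for every $\rho>0$. Indeed, let $\bar X$ minimize $P_\sigma$ over the closure in item 2. The continuous map (G) preserves this closure, so $\bar X$ is stationary. Reachable points near $\bar X$ are therefore $\rho$-stationary, and from them (E) reaches every nearby point of smaller value. Hence $\bar X$ is a local minimizer of (1.2).

An entry $(i,j)$ is *negligible* at time $t$ if $\sigma_tX^t_{ij}\le\rho$. It is *excluded* at time $t$ if $Z_{ij}>\rho$ at $(X^t,\sigma_t)$. An excluded entry is negligible, and it is zero if $X^t$ is stationary. An entry excluded at all large times vanishes at every limit point.

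For $\tau\ge\sigma_0$, let $t(\tau)$ be the first time with $\sigma_t\ge\tau$. Then $\sigma_{t(\tau)}\in[\tau,\gamma\tau]$.

## 3. Entries that cannot return

Throughout this section, $\rho'=(\gamma+1)\rho$. Let $\emptyset\ne B\subsetneq[k]$. We say that $B$ *blocks* row $i$ of a matrix $\bar C\ge0$ at level $\tau$ if
$$\tau\Big(\theta+\sum_{j\in B}(\bar C_{ij}-\theta)\Big)>\theta G,\qquad\text{where }\theta=\max_{j\notin B}\bar C_{ij},\quad G=\max_{j\in B}\|\bar{\mathbf c}_j\|.\tag{3.1}$$

**Lemma 3.1.** *Let $B$ block row $i$ of $\bar C$ at level $\tau$. If $C\ge0$ is close enough to $\bar C$ and $\rho$ is small enough, then the following holds for every run on $C$ and every $s$ with $\sigma_s\ge\tau$.*

*(i) If the entries $(i,j)$, $j\notin B$, are negligible at time $s$, then they are excluded at time $s$ and at all later times before the next reset.*

*(ii) Suppose also that $C$ is roundable, that $B$ contains every maximizer of row $i$ of $\bar C$, and that $\tau\max_j\bar C_{ij}>\theta G$. If a reset occurs at time $s$, then these entries are excluded at time $s$.*

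*Proof.* Let $N=|B|$, $S=\sum_{j\in B}C_{ij}$ and $\epsilon=2k\rho'$. From now on compute $G$ from $C$. By (3.1) and continuity, we can fix $\theta'>\theta$ such that, for $C$ near $\bar C$ and small $\rho$,
$$C_{ij}<\theta'-\epsilon\quad(j\notin B),\qquad S-N\epsilon>(N-1+G/\tau)(\theta'+\epsilon).\tag{3.2}$$
In case (ii) we also arrange that $\tau\max_jC_{ij}>\theta'G$.

Fix $\sigma\ge\tau$, write $w=\sum_{j\in B}W_{ij}$, and consider the closed set
$$\mathcal I=\{X\in\mathcal{OB}^{n,k}_+:\ w\ge\theta',\ \ W_{ij}\le\rho'\text{ for }j\notin B\}.$$
On $\mathcal I$, relations (2.1), (2.2) and (3.2) give
$$Z_{ij}\ge\theta'-C_{ij}-k\rho'>k\rho'\ge\rho\qquad(j\notin B).\tag{3.3}$$
Next, let $X$ be any $\rho$-stationary point with $W_{ij}\le\rho'$ for $j\notin B$. Then $p_i\le w+k\rho'$. Summing $Z_{ij}\ge-\rho$ over $B$ gives $S-N\epsilon\le(N-1+G/\tau)w$, so
$$w>\theta'+\epsilon.\tag{3.4}$$

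We now show that the inner steps preserve $\mathcal I$.

*Step (G).* For $j\notin B$, by (3.3) and (2.6),
$$W_{ij}+\alpha(C_{ij}-p_i)=(1+\alpha\mu_j/\sigma)W_{ij}-\alpha Z_{ij}\le\nu_jW_{ij},$$
so $W_{ij}$ does not increase. The numerators in (2.6) with $j\in B$ sum to at least
$$(1-\alpha N)w+\alpha(S-N\epsilon)\ge(1-\alpha+\alpha G/\tau)\theta'.$$
The corresponding denominators are at most $1-\alpha+\alpha G/\tau$. Hence $w^+\ge\theta'$.

*Step (E).* Before the step, (3.4) holds, and (3.3) gives $W_{ij}\le\rho$ for $j\notin B$. The step changes each $W_{ij}$ by at most $\rho$, so the new point lies in $\mathcal I$.

Under the hypothesis of (i), $X^s\in\mathcal I$ by (3.4), and the entries are excluded by (3.3). Passing to $\sigma_{s+1}$ multiplies $W$ by a factor in $[1,\gamma]$. Unless a reset occurs, $X^{s+1,0}$ and hence $X^{s+1}$ lie in the set $\mathcal I$ for $\sigma_{s+1}$. Induction proves (i).

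In case (ii), row $i$ of $C^{\mathsf R}$ has a single positive entry. It lies in $B$ and is at least $\max_jC_{ij}/G$. Thus $C^{\mathsf R}\in\mathcal I$, and (3.3) applies to $X^s$. ∎

Lemma 3.1 relies on the price staying high, and a reset at small $\sigma$ can make the price collapse. The next lemma shows that a large enough group of columns restores the price before a lost entry can recover.

**Lemma 3.2.** *Consider a run with reset. Let $\Gamma$ be the norm of the vector of row maxima of $C$, and let $\kappa=\sqrt k+2\Gamma/\tau$ with $\tau>0$. Suppose that $C^{\mathsf R}_{il}=0$, and that $N$ columns $j$ satisfy $C_{ij}\ge C_{il}+\beta$, where*
$$\beta>0,\qquad N>8\kappa(1+C_{il}/\beta),\qquad4\kappa\rho'\le\beta.$$
*Let $\sigma_s\ge\tau$. If at time $s$ the entry $(i,l)$ is negligible or a reset occurs, then $(i,l)$ is excluded at all times $t\ge s$.*

*Proof.* Fix $\sigma\ge\tau$. Because of the reset, every point visited has $P_\sigma(X)\le0$. Since $\langle C,X\rangle\le\Gamma\|X\mathbf e\|$, this implies $\|X\mathbf e\|\le\kappa$. Hence $|\mu_j|\le\kappa\sigma$ and $|\nu_j-1|\le\alpha\kappa$.

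Let $B$ be the set of the $N$ columns, and let $\omega=\beta/(2\kappa)$, so that $\rho'\le\omega/2$. Define
$$\mathcal J=\{X\in\mathcal{OB}^{n,k}_+:\ P_\sigma(X)\le0,\ \ W_{il}\le\omega,\ \ W_{ij}\ge W_{il}-\rho'\text{ for }j\in B\}.$$
This closed set contains every point with $P_\sigma(X)\le0$ and $W_{il}\le\rho'$.

At a $\rho$-stationary point of $\mathcal J$ we have $p_i>C_{il}+3\beta/4$. Otherwise (2.5) and $\rho\le\beta/8$ would give $N\beta/8\le\kappa(C_{il}+\beta)$. Therefore $Z_{il}>3\beta/4-\kappa\omega>\rho$, and $W_{il}\le\rho$. It follows that a step (E) stays in $\mathcal J$. It also follows that $X^t\in\mathcal J$ implies $X^{t+1,0}\in\mathcal J$ for the new parameter, whether or not a reset occurs.

It remains to treat step (G). Put $y=W_{il}+\alpha(C_{il}-p_i)$. Since $p_i\ge N(W_{il}-\rho')$ and $\alpha N<1$,
$$y\le\omega-\alpha\big(N(\omega-\rho')-C_{il}\big)\le(1-\alpha\kappa)\omega .$$
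Thus $W^+_{il}\le\omega$. If $W_{il}^+\le\rho'$, we are done. Otherwise $y\ge(1-\alpha\kappa)W^+_{il}$. As $\beta\ge2\kappa W_{il}^+$, every $j\in B$ then satisfies
$$W_{ij}+\alpha(C_{ij}-p_i)\ge y-\rho'+\alpha\beta\ge(1+\alpha\kappa)(W_{il}^+-\rho').$$
Hence $W_{ij}^+\ge W^+_{il}-\rho'$. ∎

## 4. The worst-case ratio

**Theorem 4.1.** *(i) Every limit point $\bar X$ of a run with reset is feasible and satisfies $\langle C,\bar X\rangle\ge\langle C,C^{\mathsf R}\rangle$. If $C$ is roundable, then $\langle C,C^{\mathsf R}\rangle\ge\mathrm{OPT}(C)/\sqrt k$.*

*(ii) For each $\gamma>1$ there is a constant $K$ with the following property. Fix $k\ge K$, $\sigma_0>0$, $\rho\ge0$, and one of the two variants, with or without reset. Then there is a nonempty open set of positive roundable matrices $C\in\mathbb R^{n\times k}$, with $n\le2k$, on which every limit point $\bar X$ of every run is feasible and satisfies*
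$$\langle C,\bar X\rangle\le\frac K{\sqrt k}\,\mathrm{OPT}(C).$$
*The bound also holds for every feasible matrix supported in $\operatorname{supp}\bar X$.*

The last sentence shows that the postprocessing of [5], which optimizes over a fixed support, does not help. We construct the matrix in Section 4.1, study its stationary points in Section 4.2, and prove the theorem in Section 4.3.

### 4.1. Construction

Groups of columns with nearly equal entries will compete for a common set of rows. Sharing these rows among the largest group would give a value of order $\sqrt k$. Instead, each group is pushed out by a smaller group with slightly larger entries. To make a column leave the common rows completely, we give it a *shelter* row. A second family of columns later takes the shelters and gains almost nothing from them.

Let $N_0=\lceil\sqrt{40\gamma}\rceil$, $N_g=16^gN_0$ and $a_g=1+2^{-g}$. Let $m$ be the largest integer with $3N_m^2\le k$, and assume $k$ is so large that $m\ge1$. For $1\le g\le m$, put
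$$\tau_g=\frac{5\cdot2^g}{N_{g-1}^2},\qquad s_g=4\gamma\tau_g,\qquad\tau_g'=5s_g,\qquad b_g=6\gamma\tau'_g .$$
These numbers decrease with $g$, and $s_g\le1$. Set $h=1/N_m$ and $\delta=\min(1/k,b_m)$.

Choose disjoint sets of columns $\mathcal A_0,\dots,\mathcal A_m$ and $\mathcal B_1,\dots,\mathcal B_m$ with $|\mathcal A_g|=N_g^2$ and $|\mathcal B_g|=N_g$. They use at most $3N_m^2$ columns. The matrix $\bar C$ has the following rows, and all unspecified entries are zero.

- There are $N_m^2$ *common rows*. Each has the entry $a_gh$ in every column of $\mathcal A_g$, for $0\le g\le m$.
- Each $j\in\mathcal A_g$ with $g\ge1$ has a *shelter row*, with $s_g$ in column $j$ and $b_g$ in every column of $\mathcal B_g$.
- Each $j\in[k]$ has a *private row*, with $\delta$ in column $j$.

There are at most $2k$ rows. The private rows make all nonnegative matrices near $\bar C$ roundable. Columns in $\mathcal A_g$ have norm at most $3$, and columns in $\mathcal B_g$ have norm at most $2b_gN_g$.

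Give each column of $\mathcal A_m$ its own common row, and each other column its private row. Since $k<768N_m^2$, this shows that
$$\mathrm{OPT}(\bar C)\ge N_m>\sqrt k/28.\tag{4.1}$$

Now let $X$ be feasible and supported on the row maxima of $\bar C$. It uses only $\mathcal A_0$ on the common rows, and only $\mathcal B_g$ on the shelter rows of $\mathcal A_g$. By the Cauchy–Schwarz inequality, the entries of a $u\times v$ submatrix of $X$ sum to at most $\sqrt{uv}$. As $b_gN_g^{3/2}\le153600\gamma^22^{-g}$, we obtain
$$\langle\bar C,X\rangle\le2N_0+\sum_{g\ge1}b_gN_g^{3/2}+1\le K_0:=2N_0+153600\gamma^2+1.\tag{4.2}$$

### 4.2. Stationary points

**Lemma 4.2.** *Let $X$ be stationary for $\bar C$ and $\sigma$, and let $X$ vanish wherever $\bar C$ does. Let $j\in\mathcal A_g$ with $g\ge1$.*

*(i) If $\sigma\in[\tau_g,\gamma\tau_g]$, then $Z_{ij}>0$ for every common row $i$.*

*(ii) If $\sigma\in[\tau'_g,\gamma\tau'_g]$, then $Z_{ij}>0$ for the shelter row $i$ of $j$.*

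*Proof.* In both cases $\sigma\le b_g/6$. Let $R$ be the set of the $N_g^2$ shelter rows of $\mathcal A_g$. Each of them is used only by its own column of $\mathcal A_g$ and by $\mathcal B_g$. Hence
$$\|\mathbf p_R\|\le2\sigma N_g\le b_gN_g/2,\qquad\text{and so}\qquad\|(b_g\mathbf e-\mathbf p_R)_+\|\ge b_gN_g/2.$$
For $l\in\mathcal B_g$, stationarity now gives $\mu_l>0$ and $\mu_lX_{il}=(b_g-p_i)_+$ for $i\in R$. Consequently $b_gN_g/2\le\mu_l\le2b_gN_g$.

The lower bound on $\mu_l$ gives $X_{il}\le2/N_g$, and thus $p_i\le3\sigma\le b_g/2$ on $R$. The upper bound then gives $X_{il}\ge1/(4N_g)$. We have shown that
$$p_i\le3\sigma,\qquad\sum_{l\in\mathcal B_g}X_{il}\ge\tfrac14\qquad(i\in R).\tag{4.3}$$

(i) The shelter row of $j$ has price at most $3\sigma<s_g$, so $\mu_j>0$ by (2.1). Let $i$ be a common row. If $p_i\le a_gh$, then (2.5) applied to $\mathcal A_{g-1}$ gives
$$N_{g-1}^22^{-g}h\le3a_gh/\tau_g\le0.9\,N_{g-1}^22^{-g}h,$$
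which is false. Thus $Z_{ij}\ge p_i-a_gh>0$.

(ii) In the private row of $j$, the second form of (2.1) forces $\lambda_j>0$. In the shelter row $i$, the same formula and (4.3) give $Z_{ij}\ge\sigma/4-s_g>0$. ∎

### 4.3. Proof of Theorem 4.1

(i) We have $P_{\sigma_t}(X^t)\le-\langle C,C^{\mathsf R}\rangle$. Hence $\phi(X^t)\to0$ and $\langle C,X^t\rangle\ge\langle C,C^{\mathsf R}\rangle$.

Let $C$ be roundable, and let $Y$ be the matrix of the entries kept by rounding. Then $\langle C,C^{\mathsf R}\rangle=\sum_j\|\mathbf y_j\|\ge\|Y\|_{\mathsf F}$. A feasible $X$ has at most one nonzero per row, so $\langle C,X\rangle\le\|Y\|_{\mathsf F}\|X\|_{\mathsf F}=\sqrt k\,\|Y\|_{\mathsf F}$.

(ii) Multiplying $C$, $\rho$ and all $\sigma_t$ by one positive constant leaves the runs unchanged. We may therefore fix the matrix first and take $\sigma_0$ and $\rho$ as small as we wish. We shrink $\rho$ and a neighborhood of the matrix in $\mathbb R_+^{n\times k}$ finitely many times. The interior of the final neighborhood is the required open set.

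We use the following observation. Let $\Omega$ be a set of positions. Suppose that, for the unperturbed matrix and all $\sigma\in[\tau,\gamma\tau]$, every stationary point vanishing on $\Omega$ has $Z_{ij}>0$. Then, for nearby $C$ and small $\rho$,
$$\text{if all entries in }\Omega\text{ are negligible at time }t(\tau),\text{ then so is }(i,j).\tag{4.4}$$
Otherwise there would be counterexamples with $C$ tending to the unperturbed matrix and $\rho\to0$, each having $Z_{ij}\le\rho$. By compactness they would accumulate at a stationary point that vanishes on $\Omega$ and has $Z_{ij}\le0$.

*Case I: runs without reset.* Choose $\tau_0\in(0,\tau_m]$ so that $k\gamma\tau_0$ is smaller than every positive entry of $\bar C$. Assume $\sigma_0\le\tau_0$.

At a stationary point with $\sigma\in[\tau_0,\gamma\tau_0]$ we have $p_i\le k\sigma$. Hence $\mu_jX_{ij}>0$ wherever $\bar C_{ij}>0$. All $\mu_j$ and all $p_i$ are therefore positive, and $Z_{ij}>0$ wherever $\bar C_{ij}=0$. The support of a row blocks that row at every level, because $\theta=0$ in (3.1). By (4.4) with $\Omega=\emptyset$ and Lemma 3.1(i), the zero positions of $\bar C$ are excluded from time $t(\tau_0)$ on. From now on, $\Omega$ is the set of these positions.

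The set $\mathcal A_0\cup\dots\cup\mathcal A_{g-1}$ blocks every common row at level $\tau_g$, since
$$\tau_gN_{g-1}^22^{-g}h=5h>3a_gh.$$
Apply Lemma 4.2(i), (4.4) and Lemma 3.1(i) for $g=m,m-1,\dots,1$ in turn. This shows that $\mathcal A_g$ is excluded from the common rows from time $t(\tau_g)$ on.

Likewise, $\mathcal B_g$ blocks every shelter row of $\mathcal A_g$ at level $\tau_g'$, since
$$5s_gN_g(b_g-s_g)>2s_gb_gN_g.$$
By Lemma 4.2(ii), (4.4) and Lemma 3.1(i), each column of $\mathcal A_g$ is excluded from its shelter row from time $t(\tau_g')$ on. Every limit point is thus supported on the row maxima of $\bar C$.

For $t\ge t(\tau_0)$, the private row $i$ of column $j$ gives $-\rho\le k\rho-C_{ij}+\lambda_jX_{ij}^t$. So all $\lambda_j$ are positive when $\rho$ is small. By (2.2), $2\sigma_t\phi(X^t)\le\langle C,X^t\rangle$, and the limit points are feasible. The claim now follows from (4.1) and (4.2).

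*Case II: runs with reset.* Here it suffices to force one late reset. Construct $\bar C$ with $k-3$ columns, and let $\bar G\le2K_0$ be its largest column norm. We use the block diagonal matrix $\bar C\oplus\bar GT$, where
$$T=\begin{pmatrix}37\gamma&36\gamma&0\\0&2&1\\0&0&1\end{pmatrix}.$$
All nearby nonnegative matrices are roundable. As in Case I, the zero positions are excluded from time $t(\tau_0)$ on, with Lemma 3.1(ii) covering the resets.

Consider a stationary point that vanishes on the zero positions, with $\sigma\in[4\bar G,4\gamma\bar G]$. Index the last block by $1,2,3$, and rescale so that $\bar G=1$ for this computation. Then $X_{11}=1$, and we obtain the following in turn.

- The inequality $Z_{12}\ge0$ gives $\lambda_2\ge36\gamma-\sigma\ge32\gamma$.
- Complementarity at $(2,2)$ gives $\lambda_2X_{22}\le2$, so $\sigma X_{22}\le1/4$.
- The inequalities $Z_{23}\ge0$ and $\lambda_3\le\sqrt2$ give $X_{23}>1/2$.

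Thus $Z_{22}\ge\sigma X_{23}-2>0$. Moreover, $\{3\}$ blocks row $2$ at level $4$, since $4>2\sqrt2$.

Suppose that no reset occurs with $\sigma_t\ge4\bar G$. By (4.4) and Lemma 3.1(i), the entry $(2,2)$ is eventually excluded. Columns $1$ and $2$ of the block then converge to the same coordinate vector, contradicting part (i).

So some reset occurs with $\sigma_t\ge4\bar G$. In each row of $\bar C$, the set of maximizers blocks at level $4\bar G$ and satisfies the hypotheses of Lemma 3.1(ii). By both parts of that lemma, every limit point is supported, in these rows, on the row maxima. Its value for $\bar C\oplus\bar GT$ is at most $K_0+77\gamma\bar G$, which is bounded in terms of $\gamma$. Comparison with (4.1), with $k-3$ in place of $k$, finishes the proof. ∎

## 5. The recovery threshold

Let $C$ be given by (1.3). We assume that $n=rk$ and that each column $l$ of $X^*$ has a support $S_l$ of exactly $r$ rows.

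**Theorem 5.1.** *Fix $r\ge3$, $\gamma>1$, $\xi\in(0,1)$ and $\varepsilon>0$. With probability tending to one as $k\to\infty$, there is $\rho_0>0$, depending on $C$, such that the following holds for all runs with $\sigma_0\le k^{-1/4}$ and $\rho\le\rho_0$.*

*(i) Let $\xi<1/\sqrt7$. Every run with reset converges to $X^*$. If $\gamma\le3/2$, so does every second-order run without reset.*

*(ii) Let $\xi>1/\sqrt7$. Suppose that the run is second-order, with or without reset, or that it is a run with reset with $\sigma_t=\gamma^t\sigma_0$ and $\gamma>2$. Then every limit point vanishes on at least*
$$\Big[\Big(1-\frac2r\Big)\frac{7\xi^2-1}6-\varepsilon\Big]\,n$$
*of the $n$ positions in $\operatorname{supp}X^*$.*

We first bound the prices, and then prove the two parts separately.

### 5.1. Prices in the test family

Let $h_i$ be the positive entry in row $i$ of $X^*$, so that $1/(2\sqrt r)\le h_i<1$. Put $\pi_l=\xi\sqrt{7d_l/2}\ge\xi$. For $i\in S_l$ we have
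$$C_{il}=d_lh_i,\qquad C_{ij}\le\pi_lh_i\quad(j\ne l).$$
Every column of $C$, and the vector of its row maxima, has norm at most $3.5\sqrt k$.

Fix a small $\eta>0$. For each $l$, the ratios $L_{lj}/\pi_l=\sqrt{2d_j/7}\,U_{lj}$, $j\ne l$, are independent and identically distributed, with essential supremum $1$. By Hoeffding's inequality and a union bound, there is $c>0$ such that, with probability tending to one,
$$|\{j\ne l:L_{lj}\ge\pi_l-\eta\}|\ge ck\qquad\text{for all }l.\tag{5.1}$$

We assume (5.1), take $k$ large, and let $\rho\le1/k$. Put $\tau=k^{-1/4}$ and $s=t(\tau)$. Apply (2.5) with $N\ge ck$ and $G/\sigma\le3.5k^{3/4}$. It shows that the prices at $X^s$ satisfy
$$p_i\ge(\pi_l-2\eta)h_i\qquad(i\in S_l).\tag{5.2}$$

### 5.2. Proof of Theorem 5.1(ii)

Call $l$ *weak* if $d_l\le\pi_l-3\eta$. As $\eta\to0$, the probability of this event tends to
$$\Pr(d_l<7\xi^2/2)=(7\xi^2-1)/6.$$
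For small $\eta$ we may therefore assume that at least $((7\xi^2-1)/6-\varepsilon/2)k$ columns are weak.

Put $\beta=\eta/(2\sqrt r)$. If $l$ is weak and $i\in S_l$, then $p_i\ge C_{il}+\beta$ at $X^s$, and at least $ck$ columns $j$ have $C_{ij}\ge C_{il}+\beta$. Since $\kappa\le8k^{3/4}$, the numerical conditions of Lemma 3.2 hold for $(i,l)$. Also, $C^{\mathsf R}_{il}=0$ for all but at most one $i\in S_l$, where the exception can arise only if $C^{\mathsf R}=I_{n,k}$.

*Case I: a run with reset, with $\sigma_t=\gamma^t\sigma_0$ and $\gamma>2$.* Fix $\gamma'\in(1,\gamma/2)$, and take $\eta$ so small that $\pi_l\le\gamma'(\pi_l-2\eta)$ for all $l$. By (5.2), $C_{ij}\le\gamma'p_i$ off the support of $X^*$. Hence
$$\langle C,X^s\rangle\le\gamma'\|\mathbf p\|^2/\sigma_s+3.5k.$$
Moreover, $\|\mathbf p\|^2\ge(\xi/\gamma')^2k$ and $\sigma_s\le\gamma k^{-1/4}$. For large $k$ it follows that
$$P_{\gamma\sigma_s}(X^s)\ge\Big(\frac\gamma2-\gamma'\Big)\frac{\|\mathbf p\|^2}{\sigma_s}-\frac{\gamma\sigma_sk}2-3.5k>0.$$
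A reset therefore occurs at time $s+1$. By Lemma 3.2, each weak column $l$ is excluded forever from at least $r-1$ rows of $S_l$.

*Case II: a second-order run.* For weak $l$ and $i\in S_l$, let
$$D_i=\{j:\ X^s_{ij}>0,\ C_{ij}\le C_{il}\}.$$
If $j\in D_i$, then $Z_{ij}=0$ gives $\mu_j\le-\beta$, so $\lambda_j\le\sigma_s-\beta<0$. By (2.4), $\mathbf x^s_j$ is the $i$-th coordinate vector. The sets $D_i$ are therefore disjoint. In particular, $X^s_{il}=0$ for all but at most one $i\in S_l$.

For a run with reset, Lemma 3.2 now excludes each weak $l$ forever from at least $r-2$ rows of $S_l$.

For a run without reset, discard the at most $\sqrt k$ rows with $|D_i|>\sqrt k$. Take any remaining row $i\in S_l$ with $l$ weak and $X_{il}^s=0$. Put
$$B=\{j:C_{ij}>C_{il}\}\cup D_i.$$
Row $i$ of $X^s$ is supported in $B$, and $l\notin B$. In (3.1) we have $\theta=C_{il}\le3.5$. The left side of (3.1) is at least $k^{-1/4}(\beta ck-3.5\sqrt k)$, and the right side is at most $3.5^2\sqrt k$. So $B$ blocks row $i$ at level $\tau$.

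There are finitely many pairs $(i,B)$, so one $\rho_0$ serves for all of them in Lemma 3.1(i). That lemma excludes $(i,l)$ forever.

In every case, the number of positions of $\operatorname{supp}X^*$ that vanish in the limit is at least $r-2$ times the number of weak columns, minus $\sqrt k$. This gives the stated bound. ∎

### 5.3. Proof of Theorem 5.1(i)

Now $\pi_l<4/3$ and $d_l-\pi_l\ge(1-\sqrt7\xi)/2>0$. Thus $C^{\mathsf R}=X^*$. For runs with reset, the claim follows from Theorem 4.1(i) and the uniqueness of the projection. For runs without reset we need a lemma.

**Lemma 5.2.** *Let $X$ be second-order stationary and let $J\subseteq[k]$. Suppose that $\operatorname{supp}\mathbf x_l\subseteq S_l$ for $l\notin J$, and that $\sigma<d_l-\pi_l$ for $l\in J$. Then $\mu_l>0$ for all $l\in J$.*

*Proof.* Let $J_0=\{l\in J:\mu_l\le0\}$. Take $l\in J_0$ and $i\in S_l$. From $Z_{il}\ge0$ we get $p_i\ge d_lh_i$. If row $i$ is supported in $\{l\}$, then $X_{il}=p_i/\sigma>h_i$.

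Otherwise $X_{ij}>0$ for some $j\in J\setminus\{l\}$, and $-\mu_jX_{ij}=p_i-C_{ij}>\sigma h_i$. Hence $j\in J_0$. By (2.4), either $X_{ij}=1$ or $-\mu_j\le\sigma$. In both cases $X_{ij}>h_i$.

So every row $i\in\bigcup_{l\in J_0}S_l$ has an entry larger than $h_i$ in a column of $J_0$. If $J_0$ were nonempty, summing squares would give $|J_0|>|J_0|$. ∎

Consider a second-order run without reset. At time $s$, Lemma 5.2 applies with $J=[k]$. By (5.2), each row $i\in S_l$ of $X^s$ is then supported in
$$B_i=\{j:C_{ij}>(\pi_l-2\eta)h_i\}.$$
If $B_i\ne[k]$, it blocks row $i$ at level $\tau$, because by (5.1) the left side of (3.1) is at least $c\eta h_ik^{3/4}$. By Lemma 3.1(i), the row stays supported in $B_i$.

Let $J=\{j:d_j>10/3\}$, and take $\eta$ so small that $\sqrt{20/21}\,\pi_l\le\pi_l-2\eta$ for all $l$. Then $B_i\subseteq J\cup\{l\}$. From time $s$ on, each column $l\notin J$ is therefore supported in $S_l$.

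Now let $X$ be the iterate at time $t(4/3)$. Since $\gamma\le3/2$, we have $\sigma\in[4/3,2]$. As $d_l-\pi_l>2$ on $J$, Lemma 5.2 gives $\mu_j>0$ for $j\in J$.

Take $l\notin J$ and $i\in S_l$. By (2.2), $\lambda_l\le d_l$. Suppose that $X_{ij}>0$ for some $j\ne l$. Then $j\in J$, so $p_i<C_{ij}\le\pi_lh_i$ and $X_{il}\le p_i/\sigma<h_i$. This gives
$$Z_{il}<\big(\pi_l-d_l+(d_l-\sigma)_+\big)h_i=\big(\pi_l-\min(d_l,\sigma)\big)h_i<0,$$
which is impossible. Hence $0\le Z_{il}=\lambda_lX_{il}-d_lh_i$, so $X_{il}\ge h_i$ on $S_l$. Thus $\mathbf x_l=\mathbf x_l^*$ for all $l\notin J$.

For $\sigma\ge4/3$, the point $X^*$ is also stationary. It has $\lambda_l=d_l$, and $Z_{ij}>0$ off its support. The points $X$ and $X^*$ differ only in the columns of $J$, where both have $\mu_j>0$. Applying (2.3) at each of the two points gives $X=X^*$.

Finally, $Q(\Delta)=\sum_ld_l\|\Delta_{:,l}\|^2$ at $X^*$ for $\Delta$ supported in $\operatorname{supp}X^*$. Together with strict complementarity, this is the standard second-order sufficient condition. So $X^*$ is a strict local minimizer of $P_{4/3}$. Since $\phi\ge0=\phi(X^*)$, it remains one on the same neighborhood for all larger $\sigma$. For small $\rho$, no inner step leaves it. ∎

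**Remark 5.3.** Theorem 5.1 does not contradict the experiments of [5]. It is asymptotic in $k$ and requires accurately solved subproblems, whereas those experiments stop a first-order method by a step length test. Also, (G) preserves the set of matrices of the form $X^*M$. Case II of Section 5.2 shows that, for $\xi>1/\sqrt7$ and $\sigma\in[\tau,\gamma\tau]$, such a matrix cannot be second-order stationary if $M_{ll}>0$ for a weak $l$. Pure gradient projection can therefore stay on saddle points that a second-order method must leave.

## 6. Concluding remarks

For the projection problem with uniform weights and the inner steps considered here, the global guarantees of EP4Orth+ cannot exceed those of rounding, either in the order of the worst-case ratio or, for second-order runs, in the recovery threshold. Growing the penalty parameter more slowly does not remove either limit. On the test family, the freedom in the weight matrix $V$ does remove the threshold, as Appendix A shows.

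The constants in Theorem 4.1 are large, and we have not optimized them. The analysis does not cover long stepsizes or the regularized Newton method of [5]. We also leave open the threshold on (1.3) for first-order runs that have $\gamma\le2$ or no reset.

## Appendix A. A convex penalty model for the test family

The function $F$ below is twice the usual Lagrangian dual of the fractional assignment of rows to columns.

**Proposition A.1.** *Let $C$ be any matrix of the form (1.3) with $0\le\xi<1$. Then $\mathbf d=(d_j)$ is the unique minimizer over $\mathbf w>0$ of the convex function*
$$F(\mathbf w)=\sum_jw_j+\sum_i\max_j\frac{C_{ij}^2}{w_j}.$$
*With $v_j=\sqrt{d_j}$, the matrix $X^*$ is the unique solution of the convex problem*
$$\min\ -\langle C,X\rangle+\frac\xi2\|X\mathbf v\|^2\quad\text{s.t.}\quad X\ge0,\ \ \|\mathbf x_j\|\le1\ \ (j\in[k]).$$
*This is the penalty model of [5] with $V=\mathbf v/\|\mathbf v\|$ and the spheres relaxed to balls.*

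*Proof.* Choosing $j=l$ in each row of $\operatorname{supp}\mathbf x_l^*$ gives
$$F(\mathbf w)\ge\sum_l(w_l+d_l^2/w_l)\ge2\sum_ld_l.$$
The second inequality is strict unless $\mathbf w=\mathbf d$. At $\mathbf w=\mathbf d$ both are equalities, because $L_{lj}^2/d_j\le d_l$.

Next, $L\le(1-\xi)\operatorname{Diag}(\mathbf d)+\xi\mathbf v\mathbf v^\top$ entrywise, with equality on the diagonal. For $X\ge0$, the objective is therefore at least
$$-(1-\xi)\sum_jd_j\,\mathbf x_j^\top\mathbf x_j^*+\frac\xi2\|(X-X^*)\mathbf v\|^2-\frac\xi2\|\mathbf v\|^2,$$
with equality at $X^*$. On the feasible set, this lower bound is minimized only at $X^*$. ∎
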